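\documentclass[reqno,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\Id}{\mathbb I}
\newcommand{\rF}{\mathrm F}
\newcommand{\rD}{\mathrm D}
\newcommand{\fF}{\mathfrak F}
\newcommand{\fD}{\mathfrak D}
\newcommand{\Adm}{\mathrm{Adm}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\title{Quantum thermodynamics with convex regularization:\\ a short proof of duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

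\begin{abstract}
\noindent
We give a short, self-contained proof of the duality theorem of Caputo, Gerolin,
Monina, Pelikh and Portinale for regularized semidefinite programs in finite
dimension. The regularization is a continuous, convex, superlinear function with
$C^1$ Legendre transform, and some admissible state is assumed to be positive
definite. Existence of dual maximizers, equality of the two values, and the
uniqueness and form of the primal minimizer follow from three substitutions into
one inequality. No separation theorem is needed, and neither convexity nor
differentiability of trace functions is used. When one of the observables is
positive definite, we also recover the results of the same authors on the
zero-temperature limit.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Fix Hermitian operators $H,Q_0,\dots,Q_M$ on a Hilbert space of finite dimension,
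real numbers $q_0,\dots,q_M$, and a temperature $\eps>0$. This note concerns the
problem
\begin{equation}\label{eq:intro}
  \inf\big\{\Tr[H\pi]+\eps\Tr[\varphi(\pi)]\ :\ \pi\ge0,\
  \Tr[Q_i\pi]=q_i\ \text{ for }0\le i\le M\big\},
\end{equation}
where $\varphi\colon[0,+\infty)\to\R$ is continuous, convex and superlinear. It
asks for the state of least free energy among those that reproduce the measured
values $q_i$.

The choice $\varphi(x)=x\log x$ leads to Gibbs states and is studied in
\cite{CL,LMPW}; see \cite{MLPW} for the Fermi--Dirac and Bose--Einstein
analogues. Constraints that prescribe partial traces give regularized quantum
optimal transport \cite{CGMP,FGP}. The general problem is treated by Caputo,
Gerolin, Monina, Pelikh and Portinale. Their main theorem
\cite[Theorem~2.5]{CGMPP} assumes that the Legendre transform $\psi$ of $\varphi$
is $C^1$ and that some competitor in \eqref{eq:intro} is positive definite. It
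asserts that the dual functional
\[
  \rD_\eps(\alpha)=\sum_{i=0}^M\alpha_iq_i
  -\eps\Tr\Big[\psi\Big(\frac{\sum_i\alpha_iQ_i-H}{\eps}\Big)\Big]
\]
has a maximum on $\R^{M+1}$, equal to \eqref{eq:intro}, and that for each
maximizer $\alpha$ the operator
$\pi_\alpha=\psi'\big((\sum_i\alpha_iQ_i-H)/\eps\big)$ is the only minimizer in
\eqref{eq:intro}.

We know of two routes to this result. The proof in \cite{CGMPP} obtains a dual
maximizer from the convexity of $\Tr[\psi(\cdot)]$, separate estimates for the
top and the bottom of the spectrum of $\sum_i\alpha_iQ_i$, a rescaling for
$\eps>\frac12$, and an elimination of redundant observables. It then invokes the
formula for the derivative of a trace function and, for uniqueness, the strict
convexity of $\Tr[\varphi(\cdot)]$. The argument of \cite[Section~2.3]{CL} for
$x\log x$ is of the same type, with coercivity drawn from an eigenvalue
rearrangement inequality. The second route, alluded to in
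\cite[Remark~2.6]{CGMPP}, goes through Fenchel duality \cite[Section~31]{Roc}, as
in the commutative theory \cite{BL}. It needs the conjugate of
$\Tr[\varphi(\cdot)]$ and the subgradients of that conjugate, which are supplied
by Lewis's theory of spectral functions \cite{Lew}. In addition it needs the
convexity of $\Tr[\varphi(\cdot)]$ and the separation theorem behind Fenchel
duality.

Both routes thus contain the Fenchel--Young inequality for traces, with its case
of equality. Our point is that, apart from continuity and compactness, this common
ingredient is enough.

\subsection{Contributions and organization of the paper}

The notation and the two theorems are given in Section~\ref{sec:setting}. The
proofs are arranged as follows.

\smallskip\noindent
\textbf{One inequality (Section~\ref{sec:prelim}).}
For $\psi\in C^1$ we prove the Fenchel--Young inequality in the form
\[
  \rD_\eps(\alpha)\le\Tr[H\pi]+\eps\Tr[\varphi(\pi)]
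  +\sum_{i=0}^M\alpha_i\big(q_i-\Tr[Q_i\pi]\big)\qquad\text{for all }\pi\ge0,
\]
with equality exactly at $\pi=\pi_\alpha$. The computation in two eigenbases is
that of \cite[Proposition~3.1]{CGMPP}, and is familiar from Klein's inequality.
We read off the case of equality directly from matrix entries.

\smallskip\noindent
\textbf{Three substitutions (Section~\ref{sec:duality}).}
The simplification comes from inserting operators $\pi$ that \emph{violate} the
constraints. A positive definite competitor, displaced in the direction
$\sum_i\alpha_iQ_i$, gives a dual maximizer in place of the spectral estimates.
The operator $\pi_\beta$, with $\beta$ close to a maximizer $\alpha$, shows that
$\pi_\alpha$ satisfies the constraints, in place of the derivative formula. An
arbitrary competitor then gives duality and uniqueness together.

As in \cite{CGMPP}, we solve the dual problem first. Each substitution has a
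classical model in Lagrangian duality. The first adapts to equality constraints
the bound on multipliers provided by a Slater point, which goes back to Uzawa (see
\cite{NO}). The second is the comparison underlying Danskin's theorem \cite{Dan},
and the third is the sufficiency argument of \cite{Eve}. We claim novelty for
neither the theorem nor these devices, only for the resulting proof.

\smallskip\noindent
\textbf{Vanishing temperature (Section~\ref{sec:limit}).}
The estimate given by the first substitution is uniform in $\eps\in(0,1]$. For
$Q_0>0$, this leads to the convergence statements of \cite[Theorem~2.7]{CGMPP},
without the strict convexity of $\psi$ assumed there. Duality at $\eps=0$ comes
with them if there is a positive definite competitor. To cover the remaining data
we use the classical quadratic penalty, in the manner of \cite{McS}.

\section{Setting and statement of the main results}\label{sec:setting}

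All operators are Hermitian and act on a Hilbert space $\cH$ of dimension
$d<\infty$. We write $A\ge0$ if $A$ is positive semidefinite and $A>0$ if it is
positive definite. The norm is $\|A\|:=\Tr[A^2]^{1/2}$, so that
$-\|A\|\Id\le A\le\|A\|\Id$. If $f$ is continuous on a closed interval, then
$A\mapsto f(A)$ is continuous on the operators with spectrum in that interval:
this is clear for polynomials, and $f$ is a uniform limit of polynomials on
compact sets.

The data are the operators $H,Q_0,\dots,Q_M$ and a vector
$q=(q_0,\dots,q_M)\in\R^{M+1}$. The $Q_i$ may be linearly dependent, and $\cV$
denotes their real span. For $\alpha\in\R^{M+1}$ and an operator $\pi$, put
\[
  S_\alpha:=\sum_{i=0}^M\alpha_iQ_i,\qquad
  r(\pi):=\big(q_i-\Tr[Q_i\pi]\big)_{i=0}^M,\qquad
  \Adm:=\{\pi\ge0:\ r(\pi)=0\}.
\]
Elements of $\Adm$ are called \emph{admissible}. The regularization satisfies
\begin{equation}\label{eq:phi}
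  \varphi\colon[0,+\infty)\to\R\ \text{ is continuous and convex},\qquad
  \lim_{x\to+\infty}\frac{\varphi(x)}{x}=+\infty .
\end{equation}
Consequently the supremum defining its Legendre transform is attained:
\begin{equation}\label{eq:psi}
  \psi(t):=\max_{x\ge0}\,\{tx-\varphi(x)\},\qquad t\in\R .
\end{equation}

\begin{defin}[Primal and dual problems]
For $\eps>0$, $\pi\ge0$ and $\alpha\in\R^{M+1}$, let
\begin{align*}
  \rF_\eps(\pi)&:=\Tr[H\pi]+\eps\Tr[\varphi(\pi)],
  &\fF_\eps&:=\inf_{\Adm}\rF_\eps,\\
  \rD_\eps(\alpha)&:=\alpha\cdot q
     -\eps\Tr\Big[\psi\Big(\frac{S_\alpha-H}{\eps}\Big)\Big],
  &\fD_\eps&:=\sup_{\R^{M+1}}\rD_\eps .
\end{align*}
\end{defin}

\begin{theo}[Duality and optimizers; {\cite[Theorem~2.5]{CGMPP}}]\label{thm:main}
Suppose that \eqref{eq:phi} holds, that $\psi\in C^1(\R)$, and that $\Adm$
contains an operator $\pi_0>0$. Then, for every $\eps>0$:
\begin{itemize}
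\item[1)] $\fD_\eps=\fF_\eps$.
\item[2)] The functional $\rD_\eps$ has a maximizer in $\R^{M+1}$.
\item[3)] The functional $\rF_\eps$ has exactly one minimizer in $\Adm$. For every
maximizer $\alpha$ of $\rD_\eps$, this minimizer equals
\begin{equation}\label{eq:pialpha}
  \pi_\alpha:=\psi'\Big(\frac{S_\alpha-H}{\eps}\Big).
\end{equation}
\end{itemize}
\end{theo}

\begin{rem}[Hypotheses]
The standing assumptions $Q_0>0$ and $q_0>0$ of \cite{CGMPP} are not needed in
Theorem~\ref{thm:main}. Continuity of $\varphi$ follows from convexity except at
the origin. It is not listed in \cite[(2.1)]{CGMPP}, but it is implicit in that
paper, whose functional calculus is defined for continuous functions.
Remark~\ref{rem:jump} settles the discontinuous case as well: 1) and 2) remain
true, while 3) can fail.
\end{rem}

At zero temperature the functionals are
\[
  \rF(\pi):=\Tr[H\pi],\qquad
  \rD(\alpha):=\begin{cases}\alpha\cdot q&\text{if }S_\alpha\le H,\\
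  -\infty&\text{otherwise,}\end{cases}
\]
with values $\fF:=\inf_{\Adm}\rF$ and $\fD:=\sup_{\R^{M+1}}\rD$, where
$\inf\emptyset=+\infty$.

\begin{theo}[The limit $\eps\to0$; cf.\ {\cite[Theorem~2.7]{CGMPP}}]\label{thm:limit}
Suppose that \eqref{eq:phi} holds, that $\psi\in C^1(\R)$, and that $Q_0>0$.
Limits and limit points are taken as $\eps\to0^+$.
\begin{itemize}
\item[1)] $\rF_\eps$ $\Gamma$-converges to $\rF$ on $\{\pi\ge0\}$, and
$-\rD_\eps$ $\Gamma$-converges to $-\rD$ on $\R^{M+1}$.
\item[2)] If $\Adm\ne\emptyset$, then $\fF_\eps\to\fF$. Every family $\pi^\eps$
of minimizers of $\rF_\eps$ on $\Adm$ is bounded, and its limit points minimize
$\rF$ on $\Adm$.
\item[3)] Suppose that $\Adm$ contains some $\pi_0>0$, and let $(Q_i)_{i\in J}$ be
a basis of $\cV$. Then $\rD_\eps$ has a maximizer $\alpha^\eps$ with
$\alpha^\eps_i=0$ for $i\notin J$. Every such family
$(\alpha^\eps)_{0<\eps\le1}$ is bounded, and its limit points maximize $\rD$.
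\item[4)] $\fF=\fD$.
\end{itemize}
\end{theo}

\section{Preliminaries}\label{sec:prelim}

From now on, $\pi_\alpha$ is defined by \eqref{eq:pialpha} for every
$\alpha\in\R^{M+1}$. It depends continuously on $\alpha$, because $\psi'$ is
continuous.

\begin{prop}[Fenchel--Young inequality]\label{prop:FY}
Suppose that \eqref{eq:phi} holds and that $\psi\in C^1(\R)$. Let $\eps>0$ and
$\alpha\in\R^{M+1}$. Then $\pi_\alpha\ge0$, and
\begin{equation}\label{eq:FY}
  \rD_\eps(\alpha)\le\rF_\eps(\pi)+\alpha\cdot r(\pi)\qquad\text{for all }\pi\ge0,
\end{equation}
with equality if and only if $\pi=\pi_\alpha$.
\end{prop}

\begin{proof}
By \eqref{eq:psi}, the function $g(x,t):=\varphi(x)+\psi(t)-xt$ is nonnegative,
and for each $t$ it vanishes at some $x\ge0$. If $g(x,t)=0$, then $t$ minimizes
$g(x,\cdot)$, whence $x=\psi'(t)$. Therefore $\psi'\ge0$, which gives
$\pi_\alpha\ge0$, and $g(x,t)=0$ exactly when $x=\psi'(t)$.

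Let $W:=(S_\alpha-H)/\eps$, and choose orthonormal bases with
$\pi\gamma_j=x_j\gamma_j$ and $W\xi_k=t_k\xi_k$. The numbers
$|\langle\gamma_j|\xi_k\rangle|^2$ sum to $1$ over either index, so
\begin{align*}
  \frac{\rF_\eps(\pi)+\alpha\cdot r(\pi)-\rD_\eps(\alpha)}{\eps}
  &=\Tr[\varphi(\pi)]+\Tr[\psi(W)]-\Tr[\pi W]\\
  &=\sum_{j,k}g(x_j,t_k)\,|\langle\gamma_j|\xi_k\rangle|^2\ \ge\ 0 .
\end{align*}
The sum is zero if and only if, for all $j$ and $k$,
\[
  0=\big(x_j-\psi'(t_k)\big)\langle\gamma_j|\xi_k\rangle
   =\langle\gamma_j|(\pi-\pi_\alpha)\xi_k\rangle ,
\]
that is, if and only if $\pi=\pi_\alpha$.
\end{proof}

\section{Duality and characterization of the optimizers}\label{sec:duality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Step 1}. \emph{A dual maximizer exists.}
Choose $\omega>0$ with $\pi_0\ge\omega\Id$, and note that
$\alpha\cdot q=\Tr[S_\alpha\pi_0]$ for every $\alpha$. In \eqref{eq:FY} take
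\[
  \pi=\pi_0+\omega\,\frac{S_\alpha}{\|S_\alpha\|}
  \qquad(\pi=\pi_0\ \text{ if }S_\alpha=0).
\]
Then $0\le\pi\le2\pi_0$ and
$\alpha\cdot r(\pi)=\Tr[S_\alpha(\pi_0-\pi)]=-\omega\|S_\alpha\|$. Hence
\begin{equation}\label{eq:coercive}
  \rD_\eps(\alpha)\le C_\eps-\omega\|S_\alpha\|,\qquad
  C_\eps:=\max_{0\le\sigma\le2\pi_0}\rF_\eps(\sigma)<\infty .
\end{equation}
Since $\alpha\cdot q=\Tr[S_\alpha\pi_0]$, the value $\rD_\eps(\alpha)$ is a
continuous function of $S_\alpha\in\cV$ alone. By \eqref{eq:coercive} this
function tends to $-\infty$ at infinity in $\cV$, so it has a maximum. This
proves~2).

\smallskip\noindent
\underline{Step 2}. \emph{If $\alpha$ is any maximizer, then $\pi_\alpha$ is
admissible.}
Let $\beta:=\alpha+s\,r(\pi_\alpha)$ with $s>0$. The case of equality at $\beta$,
the maximality of $\alpha$, and \eqref{eq:FY} with $\pi=\pi_\beta$ give
\[
  \rF_\eps(\pi_\beta)+\beta\cdot r(\pi_\beta)
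  =\rD_\eps(\beta)\le\rD_\eps(\alpha)
  \le\rF_\eps(\pi_\beta)+\alpha\cdot r(\pi_\beta).
\]
Thus $r(\pi_\alpha)\cdot r(\pi_\beta)\le0$. As $s\to0^+$ we have
$\pi_\beta\to\pi_\alpha$, so $|r(\pi_\alpha)|^2\le0$. Since $\pi_\alpha\ge0$, this
means $\pi_\alpha\in\Adm$.

\smallskip\noindent
\underline{Step 3}. \emph{Conclusion.}
Let $\alpha$ be any maximizer. For $\pi\in\Adm$, inequality \eqref{eq:FY} reads
$\fD_\eps\le\rF_\eps(\pi)$, with equality if and only if $\pi=\pi_\alpha$. As
$\pi_\alpha$ is admissible, both 1) and 3) follow.
\end{proof}

\begin{rem}[A jump at the origin]\label{rem:jump}
A convex superlinear $\varphi\colon[0,+\infty)\to\R$ that is not continuous has
the form $\bar\varphi+c\,\mathbf 1_{\{0\}}$, where $c>0$ and $\bar\varphi$
satisfies \eqref{eq:phi}. The two functions have the same Legendre transform, and
hence the same dual problem. Their primal functionals are related by
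\[
  \rF_\eps(\pi)=\bar\rF_\eps(\pi)+\eps c\dim\ker\pi .
\]
Keep the other hypotheses of Theorem~\ref{thm:main}. Statement 2) is unaffected.
So is 1), because $\bar\rF_\eps$ is continuous and every $\pi\in\Adm$ is the limit,
as $s\to0^+$, of the positive definite admissible operators $(1-s)\pi+s\pi_0$. The
minimizers of $\rF_\eps$ are therefore the invertible minimizers of
$\bar\rF_\eps$. Thus 3) holds if $\pi_\alpha$ is invertible, and otherwise there is
no minimizer.

The second case occurs. On $\cH=\mathbb C^2$ take the single constraint
$\Tr[\pi]=1$, with $\eps=1$, $H=\diag(0,1)$ and $\bar\varphi(x)=x^2/2$, so that
$\psi'(t)=\max\{t,0\}$. For $\alpha_0=1$, the singular operator
$\pi_\alpha=\diag(1,0)$ is admissible, and by Proposition~\ref{prop:FY} it is the
only minimizer of $\bar\rF_\eps$ on $\Adm$.
\end{rem}

\section{Zero-temperature limit (\texorpdfstring{$\eps\to0^+$}{epsilon to 0})}
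\label{sec:limit}

By definition, $f_\eps$ $\Gamma$-converges to $f$ if
$\liminf f_\eps(x_\eps)\ge f(x)$ whenever $x_\eps\to x$, and if each $x$ is the
limit of some family with $\limsup f_\eps(x_\eps)\le f(x)$. We use two elementary
facts. First, $\inf_{\pi\ge0}\Tr[A\pi]$ equals $0$ if $A\ge0$ and $-\infty$
otherwise. With $A=H-S_\alpha$ this gives
\begin{equation}\label{eq:D0}
  \rD(\alpha)=\inf_{\pi\ge0}\big\{\rF(\pi)+\alpha\cdot r(\pi)\big\},
  \qquad\text{and in particular}\qquad\fD\le\fF .
\end{equation}
Second, if $\lambda>0$ is the least eigenvalue of $Q_0$, then
\begin{equation}\label{eq:Q0}
  \lambda\|\pi\|\le\lambda\Tr[\pi]\le\Tr[Q_0\pi]\le q_0+|r(\pi)|
  \qquad\text{for all }\pi\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
1) On bounded subsets of $\{\pi\ge0\}$, the functionals $\rF_\eps$ converge
uniformly to the continuous functional $\rF$, and this implies
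$\Gamma$-convergence. For the dual functionals, let $\alpha^\eps\to\alpha$. Pass to
the limit in \eqref{eq:FY} with $\pi$ fixed, and then take the infimum over
$\pi\ge0$. By \eqref{eq:D0},
\begin{equation}\label{eq:limsup}
  \limsup_{\eps\to0^+}\rD_\eps(\alpha^\eps)\le\rD(\alpha).
\end{equation}
The case of equality in \eqref{eq:FY}, together with \eqref{eq:D0}, gives
$\rD_\eps(\alpha)\ge\rD(\alpha)+\eps d\min\varphi$. Hence the constant family
$\alpha^\eps=\alpha$ meets the second requirement.

\smallskip\noindent
2) By \eqref{eq:Q0} the set $\Adm$ is compact, so $|\rF_\eps-\rF|\le K\eps$ on
$\Adm$ for some constant $K$. It follows that $|\fF_\eps-\fF|\le K\eps$ and
$\rF(\pi^\eps)\le\fF+2K\eps$, which proves the claim.

\smallskip\noindent
3) Since $\rD_\eps(\alpha)$ depends only on $S_\alpha$, a maximizer can be chosen
with support in $J$. For such maximizers, \eqref{eq:coercive} and
Theorem~\ref{thm:main} yield
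\[
  \omega\|S_{\alpha^\eps}\|\le C_\eps-\fF_\eps ,
\]
and the right-hand side is bounded for $0<\eps\le1$. The linear map
$\alpha\mapsto S_\alpha$ is injective on vectors supported in $J$, so the family
$\alpha^\eps$ is bounded. Let $\alpha$ be a limit point. Applying
\eqref{eq:limsup} along the corresponding sequence, and then 2) and
\eqref{eq:D0}, we get
\[
  \fD\ge\rD(\alpha)\ge\lim_{\eps\to0^+}\fF_\eps=\fF\ge\fD .
\]
This proves 3), and also 4) when $\Adm$ contains a positive definite operator.

\smallskip\noindent
4) For general data it suffices, by \eqref{eq:D0}, to prove $\fF\le\fD$ when
$\fD<+\infty$. For $n\ge1$ let $P_n(\pi):=\rF(\pi)+\frac n2|r(\pi)|^2$. By
\eqref{eq:Q0}, the sublevel sets of $P_1$ in $\{\pi\ge0\}$ are bounded. As
$P_n\ge P_1$, each $P_n$ has a minimizer $\sigma_n$ on this cone. The gradient of
the quadratic function $P_n$ at $\sigma_n$ is $H-S_\alpha$, where
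$\alpha:=n\,r(\sigma_n)$. Therefore $\Tr[(H-S_\alpha)(\pi-\sigma_n)]\ge0$ for all
$\pi\ge0$. In other words, $\sigma_n$ attains the infimum in \eqref{eq:D0}, and
\[
  P_n(\sigma_n)\le\rF(\sigma_n)+n|r(\sigma_n)|^2=\rD(\alpha)\le\fD .
\]
Consequently $(\sigma_n)$ is bounded, $r(\sigma_n)\to0$, and
$\rF(\sigma_n)\le\fD$. Any limit point $\sigma$ is admissible and satisfies
$\rF(\sigma)\le\fD$.
\end{proof}

\begin{rem}[Discontinuous regularizations]
Theorem~\ref{thm:limit} also holds for the functions $\varphi$ of
Remark~\ref{rem:jump}. Indeed, the jump leaves $\rD_\eps$ unchanged and alters
$\rF_\eps$ by at most $\eps cd$, while the primal statements in 1) and 2) rest only
on the uniform convergence of $\rF_\eps$ on bounded sets.
\end{rem}

\end{document}
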